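# Exact Mixing with a Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Markov chain completes a *tour* when it has visited every state and returned to its starting point. We construct a randomized rule which, knowing only the number $n$ of states of an irreducible chain, stops it exactly in its stationary distribution and is certain to do so within $O(n^2\log n)$ tours. The expected stopping time is at most a constant times the cover time. For every chain, the tail of the stopping time from the worst starting state decays at the best exponential rate open to any exact rule for unknown chains. The distribution proportional to the $\beta$-th power of the stationary distribution can be reached within a bounded number of tours if and only if $|\beta|\le 1$.

## 1 Introduction

An observer watches an irreducible Markov chain on $n\ge2$ states. She knows $n$ but none of the transition probabilities, and she wishes to halt the chain at a state whose distribution is exactly stationary.

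Asmussen, Glynn and Thorisson [3] showed that this can be done, and Aldous [1] gave an efficient approximate rule. Lovász and Winkler [6] found an exact rule whose expected time is polynomial in the maximum hitting time. They also proved that an exact rule cannot stop before it has seen every state. Propp and Wilson [9] matched this lower bound in expectation, up to a constant factor. Crank and Fill [4] showed that the sample cannot be made independent of the time taken to obtain it.

The rules of [6] and [9] both wait for a lucky event: a random assignment that happens to be a tree, or random maps that happen to coalesce. However often the chain has been through all its states, such a rule may have to keep waiting. It is natural to ask whether the luck is needed. We cannot hope to bound the number of *steps*, since the chain may avoid some state for a long time. So let us count *tours* instead, a tour being complete when the chain has visited every state and come back to its start. Is there a number $K$, depending only on $n$, such that $K$ tours are always enough?

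We show that there is, and that $K=O(n^2\log n)$ will do. The same rule has expected stopping time at most 100 times the cover time, so it retains the order of the Propp–Wilson bound.

The deadline also determines how thin the tail of an exact stopping time can be. Let $\rho$ be the largest spectral radius of a matrix obtained from the transition matrix by deleting one state. From the worst start, any exact rule is still running at time $t$ with probability at least $\rho^t$. For our rule this probability is $(\rho+o(1))^t$, for all chains at once. We know of no earlier rule shown to have either a deadline or this rate. The rule of [6], for instance, has only a polynomial tail when all transition probabilities are $1/n$: it survives each of its doubling stages with probability at least $1/64$.

The stationary distribution is only just within reach. We prove that its normalized $\beta$-th power can be attained with a deadline when $|\beta|\le1$, and cannot when $|\beta|>1$.

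Our method is to measure ratios of stationary probabilities along the edges of a randomly chosen tree, and then to cancel the measurement noise exactly. Exact sampling from pairwise comparisons was studied by Fotakis, Kalavasis and Tzamos [5], who use coupling from the past and a random number of comparisons. Here the number of measurements is fixed beforehand. The device of cancelling real noise with imaginary noise comes from the statistics of measurement error (see Stefanski and Cook [10]). Our impossibility proof uses analytic continuation, as Nacu and Peres [7] do for the simulation of coins.

Throughout, time means steps of the chain. Our rule uses real random variables and probabilities defined by integrals, and we make no claim about the cost of computing them.

## 2 Notation and Preliminaries

Let $X_0,X_1,\dots$ be an irreducible chain on $S=\{1,\dots,n\}$, with transition matrix $M$ and initial state $r$. We write $\mu$ for the stationary distribution, since we shall need $\pi$ for the number. The cover time $C$ is the expected time to visit all states, from the worst start. Let $M_j$ be $M$ with row and column $j$ deleted, and let $\rho<1$ be the largest of the spectral radii of the $M_j$. The letter $c$ denotes an absolute constant, not always the same one.

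A *rule* is a stopping time $T$ whose decisions may depend on $n$, on the path so far and on independent random numbers, but not on $M$. It is *exact* if, for every irreducible $M$ and every $r$, the time $T$ is almost surely finite and $X_T$ has distribution $\mu$.

Put $t_0=0$, and let $t_m$ be the first time at which the chain is at $r$ and has visited all states since time $t_{m-1}$. The tours between these times are independent and identically distributed, with mean length at most $2C$. A rule has *deadline* $K$ if $T\le t_K$ with probability 1, for every $M$ and $r$.

We shall count tours by means of *legs*. A leg is either a wait for a specified state, or a wait until specified states have been visited and the chain is then at $r$. A leg begun by time $t_m$ is over by time $t_{m+1}$. Hence a rule that uses at most $K$ legs has deadline $K$.

**Proposition 1** *Every exact rule satisfies $\max_r\Pr_r(T>t)\ge\rho^t$ for all $M$ and $t\geq1$. Every exact rule with a deadline satisfies*
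$$\lim_{t\to\infty}\Big(\max_r \Pr\nolimits_r(T>t)\Big)^{1/t}=\rho\qquad\text{for all } M .$$

**Proof.** We recall from [6] why an exact rule must visit every state $j$. Suppose it stops with positive probability on some path avoiding $j$. Multiply the off-diagonal entries of row $j$ by $\delta$, and adjust the diagonal entry. The probability of stopping on that path is unchanged, but the stationary probability of its last state tends to 0 with $\delta$, a contradiction.

Thus $\max_r\Pr_r(T>t)$ is at least the largest row sum of $M_j^t$, which is at least the spectral radius of $M_j^t$. This gives the first assertion.

For $1<z<1/\rho$, every hitting time has finite generating function at $z$. A tour is no longer than the time needed to visit the other states in a fixed order and return. Hence $\mathrm E z^{t_K}<\infty$, and Markov's inequality gives the second assertion. $\square$

## 3 Commutes and Trees

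Fix an integer $k\ge2$. Let $\xi=\log(\gamma/\gamma')$, where $\gamma$ and $\gamma'$ are independent, each a sum of $k$ independent exponential variables of mean 1. A *measurement* of a pair of states $(a,b)$ is a random variable $\log(\mu_a/\mu_b)+\xi$, with a fresh copy of $\xi$.

**Lemma 1** *A measurement of any pair $a\ne b$, independent of the past, can be made in $2k+1$ legs.*

**Proof.** Wait for $a$, and then let the chain commute $k$ times to $b$ and back. Give each visit to $a$ or $b$, except the final arrival at $a$, an independent exponential weight of mean 1.

Watched only on $\{a,b\}$, the process is a two-state chain whose exit probabilities satisfy $\mu_a\alpha_a=\mu_b\alpha_b$. Its runs at $a$ and at $b$ have independent geometric lengths, so their weights are independent exponentials with means $1/\alpha_a$ and $1/\alpha_b$. The total weight at $a$, divided by the total weight at $b$, is therefore distributed as $(\mu_a/\mu_b)\gamma/\gamma'$. $\square$

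The characteristic function of $\xi$ is
$$\varphi(z)=\frac{\Gamma(k+iz)\Gamma(k-iz)}{\Gamma(k)^2}=\prod_{m\ge k}\Big(1+\frac{z^2}{m^2}\Big)^{-1},\qquad |\operatorname{Im}z|<k .$$
Let $\eta$ be a random variable on $(-\pi,\pi)$ with density proportional to $\cos^{2k-2}(\eta/2)$. Cauchy's integral [8, §5.12] states that for $a>0$ and complex $b$,
$$\int_0^{\pi/2}\cos^{a-1}t\,\cos bt\,dt=\frac{\pi\,\Gamma(a)}{2^a\,\Gamma(\frac{a+b+1}2)\,\Gamma(\frac{a-b+1}2)} .$$
Taking $a=2k-1$ and $b=2iz$, we get
$$\mathrm E\,e^{z\eta}=1/\varphi(z). \tag{1}$$
In this sense the imaginary noise $i\eta$ cancels the real noise $\xi$.

**Lemma 2**

*(a) For real $x$ and $|u|\le3/2$, we have $|\varphi(x+iu)|\le c\,\varphi(x)\le c$ and $|1/\varphi(x+iu)|\le1/\varphi(x)$.*

*(b) If $x,y\ge0$ and the real numbers $x_e$ satisfy $\sum_e|x_e|\le x+y$, then*
$$\prod_e 1/\varphi(x_e)\le e^{\pi(x+y)}(1+x/k)^{-k}.$$

*(c) $\Pr(|\eta|>1/2)\le2e^{-k/32}$.*

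**Proof.** The first part of (a) follows from the product formula, since
$$|m^2+(x+iu)^2|\ge m^2+x^2-u^2\ge(m^2+x^2)\Big(1-\frac9{4m^2}\Big).$$
The second part follows from (1).

For (b), put $\Lambda=-\log\varphi$. By (1), $\Lambda$ is even and convex with $\Lambda(0)=0$, so it is increasing and superadditive on $[0,\infty)$. Thus $\sum\Lambda(x_e)\le\Lambda(x+y)$. For $v>0$, comparison with an integral and the inequality $\arctan w\ge w/(1+w)$ give
$$\Lambda'(v)=\sum_{m\ge k}\frac{2v}{m^2+v^2}\le\pi-2\arctan\frac{k-1}v\le\pi-\frac k{v+k}.$$
Now integrate from $0$ to $x+y$.

For (c), the product formula gives $\mathrm Ee^{x\eta}\le e^{2x^2/k}$. Apply Markov's inequality with $x=k/8$, and use symmetry. $\square$

Let $V=\{y\in\mathbb R^n:y_n=0\}$, and define $\theta\in V$ by $\theta_j=\log(\mu_j/\mu_n)$. We write Fourier transforms on $V$ as
$$\hat d(s)=\int_V d(x)e^{i\langle s,x\rangle}dx,$$
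where $s_1,\dots,s_{n-1}$ are free and $s_n$ is chosen to make $\sum s_j=0$. Put $\|s\|=\sum_{j=1}^n|s_j|$ and $s(B)=\sum_{j\in B}s_j$.

By *the strip* we mean the set of vectors $z=s+iu$, where $s$ and $u$ are real with coordinate sum zero and $\|u\|\le3$. In the strip, $|u(B)|\le3/2$ for every $B\subseteq S$.

**Definition.** Let $A$ be any tree with vertex set $S$; its edges need not be transitions of the chain. To *survey* $A$ is to measure each edge once, and to form the vector $Y\in V$ whose differences along the edges are the measured values.

A survey takes $(n-1)(2k+1)$ legs. Its result is $Y=\theta+N_A$, where the law $\nu_A$ of $N_A$ does not depend on the chain. If $B_e$ is either component of $A-e$, the Fourier transform of $\nu_A$ is
$$\Phi_A(s)=\prod_{e\in A}\varphi(s(B_e)).$$

To remove the noise we must divide by $\Phi_A$, which costs roughly $\exp(\pi\sum_e|s(B_e)|)$. We shall be able to afford $\exp(\pi\|s\|/2)$ and no more. Think of $s$ as a list of supplies and demands, so that $|s(B_e)|$ is the flow on $e$. We then need a tree which carries every unit from supplier to customer along a single edge. For $n\geq3$ no one tree does this for all $s$, so we share out the frequencies among many trees. The construction is a smoothed form of the north-west corner rule for transportation problems.

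**Lemma 3** *There are a set $\Omega$ with $|\Omega|\le4^n$, trees $A_\omega$, and entire functions $\chi_\omega$ ($\omega\in\Omega$), such that $\sum_\omega\chi_\omega=1$ and, throughout the strip,*
$$\left|\frac{\chi_\omega(z)}{\Phi_{A_\omega}(z)}\right|\le c^n\,e^{\pi\|s\|/2}\Big(1+\frac{\|s\|}{2k}\Big)^{-k}.$$

**Proof.** We grow a tree by merging clusters. Each cluster $B$ has a leader and a sign $\sigma_B=\pm1$. Initially the clusters are the singletons, and their signs are chosen freely.

While both signs are present, take the positive cluster and the negative cluster with the smallest leaders. Join these leaders by an edge, replace the two clusters by their union, and choose a sign for the union freely. The union keeps the leader of the part with that sign, and we say that the other part is *absorbed*. When all remaining clusters have the same sign, call them *final*, and join the smallest of their leaders to each of the others.

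Let $\Omega$ be the set of possible sequences of choices, and $A_\omega$ the tree produced by $\omega$. At most $2n-1$ choices are made, so $|\Omega|\le 4^n$. Let $H$ be the standard normal distribution function, extended to an entire function, and put
$$\chi_\omega(z)=\prod_B H(\sigma_B\,z(B)),$$
the product running over all clusters that ever appear. Since $H(w)+H(-w)=1$, the two factors available at each choice sum to 1. Hence $\sum\chi_\omega=1$.

Fix $\omega$ and $s$. Write $x_B=\sigma_Bs(B)$ and $x^-=\max(-x,0)$, so that $|s(B)|=x_B+2x_B^-$. Let $b=\sum_Bx_B^-$, again over all clusters.

Consider the sum of $x_B$ over the current clusters. It starts at no more than $\|s\|$, it changes by $-2x_B$ when $B$ is absorbed, and it ends at $\pm s(S)=0$. Therefore
$$\sum_{B\text{ absorbed}}x_B\le\|s\|/2,\qquad\sum_{B\text{ final}}x_B=0 .$$
No new edge meets a cluster after it has been absorbed. So each edge of $A_\omega$ cuts off an absorbed or a final cluster, a different one for each edge, and
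$$\sum_e|s(B_e)|\le\|s\|/2+2b .$$
By Lemma 2(a) and (b),
$$|1/\Phi_{A_\omega}(z)|\le e^{2\pi b}\,e^{\pi\|s\|/2}\Big(1+\frac{\|s\|}{2k}\Big)^{-k}.$$

Finally, integrating the normal density along a horizontal line shows that for $|v|\le3/2$,
$$|H(x+iv)|\le e^{v^2/2}H(x)\le c\,e^{-2\pi x^-}.$$
Thus $|\chi_\omega(z)|\le c^ne^{-2\pi b}$, and the lemma follows. $\square$

We abbreviate $N_{A_\omega},\nu_{A_\omega},\Phi_{A_\omega}$ to $N_\omega,\nu_\omega,\Phi_\omega$. The subscript $*$ will refer to the star centered at $n$, for which $\Phi_*(s)=\prod_{l<n}\varphi(s_l)$.

## 4 Removing the Noise

Put $F_j(y)=e^{y_j}/\sum_le^{y_l}$, so that $F_j(\theta)=\mu_j$. Naming state $j$ with probability $F_j(Y)$ after a survey would be approximately right. In this section we correct these probabilities so that their expectations are exactly right, while keeping them nonnegative with sum 1.

Let $\operatorname{osc}x=\max_l x_l-\min_l x_l$, and note that $F_j(y+x)\le e^{\operatorname{osc}x}F_j(y)$. Let $E_1,\dots,E_n$ be independent exponentials of mean 1, and let $U_j(y)$ be the probability that $y_j+E_j$ is the largest of the numbers $y_l+E_l$. Then $\sum_jU_j=1$ and
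$$U_j(y)\le \Pr\big(y_j+E_j\ge\max_l y_l\big)=e^{y_j-\max_l y_l}\le nF_j(y).$$

For a real integrable function $d$ on $V$, define
$$U_j[d](y)=\int_VU_j(y+x)\,d(x)\,dx.$$
We then have
$$\sum_jU_j[d]=\int d,\qquad |U_j[d]|\le nF_j\int e^{\operatorname{osc}x}|d(x)|\,dx, \tag{2}$$
and, for every tree $A$,
$$\mathrm E\,U_j[d](y+N_A)=U_j[d*\nu_A](y). \tag{3}$$

Let $W_1,\dots,W_n$ be further independent variables, with each $e^{-W_l}$ gamma distributed of shape 2. The vector $(W_l-W_n)_l\in V$ has density and Fourier transform
$$f(x)=(2n-1)!\,\frac{\prod_{l=1}^n e^{-2x_l}}{\big(\sum_{l=1}^n e^{-x_l}\big)^{2n}},\qquad\hat f(s)=\prod_{l=1}^n\Gamma(2-is_l).$$
The characteristic function of $E_l+W_l$ is $\Gamma(2-it)/(1-it)=\Gamma(1-it)$. Hence the variables $e^{-(y_l+E_l+W_l)}$ are independent exponentials with rates $e^{y_l}$. The $j$-th is the smallest with probability $F_j(y)$; this is the familiar Gumbel representation. Thus
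$$U_j[f]=F_j. \tag{4}$$

Our first correction adds imaginary noise, truncated so as to stay away from the poles of $F_j$. Let $\zeta\in V$ have as its first $n-1$ coordinates independent copies of $\eta\,\mathbf 1_{\{|\eta|\le1/2\}}$. Put
$$\psi(z)=\mathrm Ee^{z\zeta_1},\qquad g(x)=\mathrm Ef(x-i\zeta).$$

**Lemma 4** *The function $g$ is real and integrable, $\hat g(s)=\hat f(s)\prod_{l<n}\psi(s_l)$, and $\frac12F_j\le U_j[g]\le2F_j$.*

**Proof.** If all $|v_l|<1$, then $|f(x-iv)|\le(\cos1)^{-2n}f(x)$, and $f(x)$ decays exponentially. So $g$ is integrable, and shifting the contour gives the formula for $\hat g$. It is real because $\zeta$ is symmetric.

The same bound lets us continue the identity $F_j(y)=\int U_j(x)f(x-y)\,dx$ analytically in $y$. We obtain
$$U_j[g](y)=\mathrm E\,F_j(y+i\zeta)=\mathrm E\operatorname{Re}F_j(y+i\zeta).$$
Each term $e^{y_l+i\zeta_l}$ has argument in $[-\frac12,\frac12]$. Hence $F_j(y+i\zeta)$ has argument in $[-1,1]$ and modulus between $F_j(y)$ and $F_j(y)/\cos\frac12$. Since $\cos1>\frac12$, the bounds follow. $\square$

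The error caused by the truncation will be repaired by the trees of Lemma 3, each used with probability $p=16^{-n}$. Define
$$P(z)=\prod_{l<n}\varphi(z_l)\psi(z_l),\qquad Q=1-p\sum_\omega\Phi_\omega,\qquad D_\omega=\frac{\hat f\,Q\,(1-P)\,\chi_\omega}{p\,\Phi_\omega}.$$

**Lemma 5** *Let $k=\lceil c_0n\log n\rceil$, where $c_0$ is a sufficiently large absolute constant. Then $D_\omega$ is the Fourier transform of a complex-valued function $\tilde d_\omega$ with*
$$\int\tilde d_\omega=0,\qquad\int e^{\operatorname{osc}x}|\tilde d_\omega(x)|\,dx\le\frac1n .$$

**Proof.** We may assume $k\ge10n$. The function $D_\omega$ is holomorphic in a neighborhood of the strip, and we estimate its factors at a point $z=s+iu$ of the strip.

By Lemma 2(a), $|Q(z)|/p\le c^n$. The real part of $2-iz_l$ lies in $[\frac12,\frac72]$, so Stirling's formula gives
$$|\hat f(z)|\le c^n(1+\|s\|)^{3n}e^{-\pi\|s\|/2}.$$

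Next, $|\psi(z_l)|\le\mathrm E\cosh(s_l\zeta_1)\le\mathrm E\cosh(s_l\eta)=1/\varphi(s_l)$, so $|\varphi(z_l)\psi(z_l)|\le c$. By (1) and Lemma 2(c), we also have
$$|1-\varphi(z_l)\psi(z_l)|=\Big|\varphi(z_l)\,\mathrm E\big[(e^{z_l\eta}-1)\mathbf 1_{\{|\eta|>1/2\}}\big]\Big|\le c\,e^{\pi|s_l|-k/32}.$$
Telescoping the product, we get $|1-P(z)|\le c^n\min(1,e^{\pi\|s\|-k/32})$. It follows that
$$|1-P(z)|\Big(1+\frac{\|s\|}{2k}\Big)^{-k/2}\le c^ne^{-k/1000}.$$
Indeed, the first factor supplies the decay when $\|s\|\le k/(64\pi)$, and the second supplies it otherwise.

Combine these estimates with Lemma 3. The factors $e^{\pm\pi\|s\|/2}$ cancel, leaving
$$|D_\omega(z)|\le c^ne^{-k/1000}(1+\|s\|)^{3n}\Big(1+\frac{\|s\|}{2k}\Big)^{-k/2}\le\varepsilon\,(1+\|s\|)^{-2n},$$
where $\varepsilon=(ck)^{5n}e^{-k/1000}$. The last step uses $k/2\ge5n$.

The integral of $(1+\|s\|)^{-2n}$ over $s_1,\dots,s_{n-1}$ is at most $2^{n-1}$. We may therefore define $\tilde d_\omega$ by Fourier inversion and move the contour from $s$ to $s+iu$. This gives
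$$|\tilde d_\omega(x)|\le\varepsilon\,e^{\langle u,x\rangle}\qquad\text{whenever }\textstyle\sum u_l=0\text{ and }\|u\|\le3 .$$

Given $x$, let $x_a$ be its largest coordinate and $x_b$ its smallest. With $\mathbf e_l$ denoting the unit vectors, take
$$u=\mathbf e_b-\mathbf e_a-\frac1{2n}\sum_{l<n}\operatorname{sgn}(x_l)(\mathbf e_l-\mathbf e_n).$$
Then $\|u\|\le3$ and $\langle u,x\rangle=-\operatorname{osc}x-\frac1{2n}\sum_l|x_l|$. Consequently
$$\int e^{\operatorname{osc}x}|\tilde d_\omega(x)|\,dx\le\varepsilon\,(4n)^{n-1},$$
which is at most $1/n$ for all $n\ge 2$ once $c_0$ is large enough. In particular $\tilde d_\omega$ is integrable, with transform $D_\omega$. Its integral is $D_\omega(0)$, which vanishes because $P(0)=1$. $\square$

From now on $k$ has this value, and $R=2nk$. Thus $R=O(n^2\log n)$, $R\geq 80$, and a survey takes at most $R$ legs.

**Proposition 2** *There is a randomized procedure, depending only on $n$, which chooses a tree $A$, is given one sample of $Y=\theta+N_A$, and names state $j$ with probability exactly $F_j(\theta)$, for every $\theta\in V$.*

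**Proof.** Put
$$d_\omega=\operatorname{Re}\tilde d_\omega,\qquad g_0=g-p\sum_\omega g*\nu_\omega,\qquad q=1-p|\Omega| .$$
The procedure is as follows.

1. For each $\omega$, with probability $p$, use the tree $A_\omega$ and name $j$ with probability $U_j[f+d_\omega](Y)$.
2. With the remaining probability $q$, use the star and name $j$ with probability $U_j[g_0](Y)/q$.

In each case the numbers sum to 1 over $j$, by (2). In the first case they are nonnegative because $U_j[f]=F_j$, while $|U_j[d_\omega]|\le F_j$ by (2) and Lemma 5.

For the second case, note that $\mathrm Ee^{|\xi|}\le2\,\mathrm Ee^{\xi}=2k/(k-1)\le4$, so $\mathrm Ee^{\operatorname{osc}N_\omega}\le4^{n-1}$. By (3) and Lemma 4,
$$U_j[g_0]\ge\Big(\frac12-p\cdot4^n\cdot2\cdot4^{n-1}\Big)F_j=0 .$$

It remains to find the distribution of the named state. The function
$$g_0*\nu_*+p\sum_\omega(f+\tilde d_\omega)*\nu_\omega$$
has Fourier transform
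$$\hat fQP+\hat f\,(1-Q)+\hat fQ\,(1-P)\sum_\omega\chi_\omega=\hat f ,$$
so it equals $f$. Taking real parts, we may replace $\tilde d_\omega$ by $d_\omega$. By (3) and (4), the procedure names $j$ with probability $U_j[f](\theta)=F_j(\theta)$. $\square$

## 5 A Stopping Rule with a Deadline

Proposition 2 already answers our question: make the survey, name a state, and wait for it. To make the expected time small as well, we precede the survey by cheap trials which are allowed to fail. As in [9], a preliminary covering walk sets the time scale.

A *trial* begins and ends at $r$, and has three parts.

1. Wait until the chain has visited all states and is back at $r$. Let $L$ be the number of steps taken.

2. Reset the clock to 0. Run until the first time $\tau\ge1$ at which the chain is at $r$ and either $\tau\ge L$ or all states have been seen since the reset. For $0\le t<\tau$, let $w_t$ be the path from time $t$ to the first later visit to $r$. Call $t$ *eligible* if $w_t$ has at most $L$ steps. Select at most one eligible time $t$, each with probability $1/(2L)$, and put $j=X_t$. If none is selected, the trial fails.

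3. Record the path of the chain from $r$ until it is at $j$; this takes no steps if $j=r$. Append $w_t$ to the record, and let the chain run unrecorded until it is at $r$. If the record does not yet contain every state, resume recording until it does and the chain is at $r$. If the whole record has at most $L$ steps, name $j$. Otherwise the trial fails.

The selection in part 2 is possible because there are at most $2L$ eligible times. At most $L$ of them precede time $L$, and any others are among the last $L$ times before $\tau$.

Parts 1 and 2 each last no longer than a leg, and part 3 needs two legs. So a trial counts as four legs.

**Lemma 6** *A trial names $j$ with probability $\lambda\mu_j$, where $\lambda\ge1/12$ does not depend on $j$.*

**Proof.** Condition on $L$, and let $L'$ and $L''$ be independent tour lengths. Let $a_j(w)$ be the probability that part 3 succeeds when it is given the state $j$ and the path $w$. This is zero if $w$ has more than $L$ steps, so the probability of naming $j$ is
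$$\frac1{2L}\sum_{t\ge0}\mathrm E\big[\mathbf 1_{\{t<\tau,\,X_t=j\}}\,a_j(w_t)\big].$$

The event $\{t<\tau,\ X_t=j\}$ is determined by time $t$. Given this event, $w_t$ is distributed as a fresh path from $j$ to the next visit to $r$. With such a path spliced in, the record in part 3 is distributed as an ordinary tour. Hence the conditional mean of $a_j(w_t)$ is $\Pr(L''\le L\mid L)$, whatever $j$ may be.

If a chain starts at $r$ and is at $r$ at a positive stopping time $\tau$ of finite mean, its expected number of visits to $j$ before $\tau$ is $\mu_j\mathrm E\tau$ [2, Chapter 2]. So the displayed sum equals
$$\mu_j\cdot\frac{\mathrm E(\tau\mid L)}{2L}\,\Pr(L''\le L\mid L).$$
Now $\tau\ge L$ unless the tour begun in part 2 is shorter than $L$. Therefore $\mathrm E(\tau\mid L)\ge L\Pr(L'\ge L\mid L)$. Averaging over $L$ and using symmetry, we get $\lambda\ge\frac12\Pr(L''\le L\le L')\ge\frac1{12}$. $\square$

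Here is the complete rule, which we call $\Psi$.

> For $m=1,2,\dots,R$ do
>
> &emsp;Run a trial
>
> &emsp;If it names a state, wait for that state and STOP
>
> Next $m$
>
> Choose a tree, survey it and name a state, as in Proposition 2
>
> Wait for that state and STOP

**Theorem 1** *The rule $\Psi$ is exact and has deadline $5R+1=O(n^2\log n)$. For every irreducible chain on $n$ states, its stopping time $T$ satisfies*
$$\max_r\mathrm E_rT\le100\,C\qquad\text{and}\qquad\lim_{t\to\infty}\Big(\max_r\Pr\nolimits_r(T>t)\Big)^{1/t}=\rho .$$
*No exact rule has a better exponential rate from the worst start on any chain.*

**Proof.** The trials are independent, and by Lemma 6 a successful one names a state with distribution $\mu$. If all of them fail, the subsequent measurements are independent of that event, and Proposition 2 again gives distribution $\mu$. So $\Psi$ is exact.

The rule uses at most $4R$ legs for the trials, $R$ for the survey, and one to reach the named state. This proves the deadline. The assertions about the tail now follow from Proposition 1.

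Let $N$ be the least $m$ with $T\le t_m$. It is at most the number of legs used. The expected number of trials is at most 12, and $R\ge80$, so
$$\mathrm EN\le 48+R\,(11/12)^R+1\le50 .$$
Given the rule's random numbers, $N$ is a stopping time for the sequence of tours. Wald's identity yields $\mathrm ET\le\mathrm Et_N\le50\cdot2C$. $\square$

For two states the machinery can be dispensed with, and one tour is enough. Give each visit an exponential weight as it occurs, and let $W$ be the total weight of the initial run at $r$. Stop at the other state $b$ as soon as the weight collected there exceeds $W$. If the chain returns to $r$ first, stop at $r$. The weights of the two runs are independent exponentials with means in the ratio $\mu_r:\mu_b$, so we stop at $b$ with probability $\mu_b$.

## 6 Powers of the Stationary Distribution

For real $\beta$, let $\mu^{(\beta)}_j=\mu_j^\beta/\sum_l\mu_l^\beta$. Without a deadline there is no obstacle at $\beta=1$. For example, we can reach $\mu^{(2)}$ by drawing pairs of independent stationary samples until the two members of a pair agree.

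In the proof of Lemma 5, however, two exponential factors cancelled with nothing to spare. This reflects a real threshold.

**Theorem 2** *Let $n\ge2$. If $|\beta|\le1$, there is a rule with deadline $R+1$ which stops every irreducible $n$-state chain, from every start, in the distribution $\mu^{(\beta)}$. If $|\beta|>1$, no rule with a deadline does so.*

**Proof.** Suppose $|\beta|\le1$. Then
$$\frac{\varphi(x)}{\varphi(\beta x)}=\prod_{m\ge k}\Big(\beta^2+\frac{1-\beta^2}{1+x^2/m^2}\Big)$$
is a locally uniformly convergent product of characteristic functions. It is therefore the characteristic function of some variable $\xi'$. If we multiply a measurement of $(a,b)$ by $\beta$ and add an independent copy of $\xi'$, the result is distributed as $\beta\log(\mu_a/\mu_b)+\xi$. A survey thus gives a sample of $\beta\theta+N_A$. Proposition 2 names $j$ with probability $F_j(\beta\theta)=\mu_j^{(\beta)}$, and one more leg takes us there.

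Now suppose that $|\beta|>1$ and that some rule with deadline $K$ attains $\mu^{(\beta)}$. Start at state 1, and consider the chains which move from $j$ to $j+1 \pmod n$ with probability $p_j\in(0,1)$ and otherwise stay put. Here $\mu_j$ is proportional to $1/p_j$. A tour contains exactly $n$ moves, so the rule stops after at most $nK$ moves.

The probability of stopping at state 1 is
$$Z(p_1,\dots,p_n)=\sum_w a(w)\prod_jp_j^{u_j(w)}(1-p_j)^{v_j(w)} .$$
The sum runs over paths $w$ which end at 1 and have at most $nK$ moves. The exponents $u_j(w)$ and $v_j(w)$ count the moves and stays at $j$, and $a(w)\in[0,1]$ is the probability that the rule, shown $w$, stops exactly at its end.

The coefficients $a(w)$ do not depend on the chain, and the number of such paths of a given length is bounded by a polynomial in that length. So the series defines a holomorphic function on the polydisc $|1-p_j|<1$. The identity
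$$Z(p_1,\dots,p_n)\sum_jp_j^{-\beta}=p_1^{-\beta}$$
holds on $(0,1)^n$, and hence, with principal values of the powers, on the whole polydisc.

Take
$$p_1=\delta\,e^{i\pi/(2\beta)},\qquad p_2=\dots=p_n=\delta\,(n-1)^{1/\beta}e^{-i\pi/(2\beta)} .$$
Because $|\beta|>1$, these numbers have positive real part, so the point lies in the polydisc when $\delta>0$ is small. At this point $\sum_jp_j^{-\beta}=\delta^{-\beta}(-i+i)=0$, whereas $p_1^{-\beta}\ne0$. This is a contradiction. $\square$

**Remark.** The rate in Theorem 1 and the threshold in Theorem 2 are best possible, but we do not claim this for the number of tours. We do not know whether exact mixing admits a deadline independent of $n$.
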